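\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{master}{Master}[section]
\newtheorem{definition}[master]{Definition}
\newtheorem{theorem}[master]{Theorem}
\newtheorem{lemma}[master]{Lemma}
\newtheorem{proposition}[master]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[master]{Example}
\newtheorem{remark}[master]{Remark}
\newtheorem{algorithm}[master]{Algorithm}
\setlist[enumerate]{label=(\arabic*)}

\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}

\title{Structured minimal upper bounds in the Loewner order\\ and Jordan algebras}
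\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two incomparable Hermitian matrices have infinitely many minimal upper bounds in the \emph{Loewner order}. We ask when one of them can be chosen to share a linear structure, such as a zero pattern, with the data. Let $V$ be a real vector space of $n\times n$ Hermitian matrices that contains the identity. We prove that every pair in $V$ has an upper bound in $V$ that is minimal among all Hermitian upper bounds if and only if $V$ is closed under squaring, that is, $V$ is a \emph{Jordan algebra}. In that case, a block version of the algorithm of Humeniuk, Jarry-Bolduc, Pascua and Williams finds such a bound for any finite subset of $V$ in at most $n$ iterations. The proof of necessity combines matrix analysis with the topology of real algebraic sets. We also show that generic matrices with a given off-diagonal zero pattern have a minimal upper bound with the same pattern exactly when the pattern is chordal.
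\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Loewner order} on Hermitian matrices is defined by $A\le B$ when $B-A$ is positive semidefinite. By a theorem of Kadison \cite{kadison}, two matrices have a least upper bound only if they are comparable. One therefore works with \emph{minimal} upper bounds, and these are plentiful. Stott \cite{stott} showed that if $A_1-A_2$ is real, with $p$ positive and $q$ negative eigenvalues, then the real minimal upper bounds of $\{A_1,A_2\}$ form a family of dimension $pq$. He also characterized minimality for finite sets in terms of null spaces \cite{stottthesis}. G\"unther and Klotz \cite{gk} extended parts of this theory to operators. Recently, Humeniuk, Jarry-Bolduc, Pascua and Williams \cite{hjpw} gave an algorithm that lowers any upper bound to a minimal one by at most $n$ subtractions of rank one.

In the $3\times3$ example of that paper \cite[Example 3.11]{hjpw}, the two input matrices have a zero in position $(2,3)$. The first iteration destroys this zero, yet it reappears in the output. This suggests a question. \emph{Which linear structures can a minimal upper bound always inherit from the data?} More precisely, which real vector spaces $V$ of Hermitian matrices contain at least one minimal upper bound of each pair of their members? Here and below, minimality is understood among all Hermitian upper bounds, and not only among those in $V$.

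The main result of this paper, Theorem \ref{thm:main}, answers the question. If $V$ contains the identity, then it has this property if and only if $X^2\in V$ for all $X\in V$, that is, if and only if $V$ is a Jordan algebra. Without the identity, the answer is the same up to congruence. In particular, the property for pairs implies the property for all finite sets. Circulant structure can always be kept, whereas Toeplitz and tridiagonal structure cannot when $n\ge3$. The answer changes if a small set of inputs may be discarded: by Theorem \ref{thm:chordal}, a zero pattern can be kept for generic data exactly when its graph is chordal.

For diagonal matrices, Theorem \ref{thm:main} says that the linear sublattices of $\R^n$ containing the constants are the unital subalgebras. This is the finite case of the Kakutani--Krein theorem \cite{kakutani}. The easy direction for pairs is also known in general. A Jordan algebra contains the particular minimal upper bound $\frac12(A_1+A_2+|A_1-A_2|)$, an operation studied in \cite{karn,nemeth}. Conversely, a unital space closed under \emph{this} operation is clearly a Jordan algebra, because $I$ and the matrices $|X-tI|$ span all functions of $X$. The difficulty in our question is that the bound is not prescribed. It need not commute with anything, or depend continuously on the data. Jordan algebras have other characterizations, through inversion \cite{jensen,bes} and through order-reversing maps \cite{walsh,rt}. Each of them assumes a map defined on the whole open cone, and we know of no earlier one that assumes only the existence of minimal upper bounds.

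Our proof recovers the primitive idempotents of the algebra as a real algebraic set and shows that this set is smooth. The hardest case is that of rank three. It resembles the setting of Zak's theorem on Severi varieties \cite{zak}, but we only know smoothness at real points. We settle it with the virtual Poincar\'e polynomial of McCrory and Parusi\'nski \cite{mp}.

Section \ref{sec:prelim} fixes notation and collects the known results that we use. Section \ref{sec:main} contains the structured algorithm, the proof of the characterization, and the results on zero patterns. Section \ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $V$ is a real vector space of complex $n\times n$ Hermitian matrices, and $V^+$ is the set of its positive semidefinite members. We write $\col(X)$ and $\nul(X)$ for the column space and null space of $X$, and $n_\pm(X)$ for the numbers of positive and negative eigenvalues. All projections are orthogonal, and $\Pi_R$ is the projection onto a subspace $R$. The phrases ``$X$ vanishes on $K$'' and ``$X\le0$ on $K$'' refer to the form $\langle X\vv,\vv\rangle$ for $\vv\in K$. A \emph{congruence} is a map $X\mapsto MXM^*$ with $M$ invertible.

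\begin{proposition}[Stott \cite{stottthesis}; see {\cite[Proposition 3.3]{hjpw}}]\label{prop:stott}
An upper bound $B$ for $\{A_1,\dots,A_k\}$ is minimal if and only if $\bigcap_i\col(B-A_i)=\{0\}$.
\end{proposition}

For real matrices the criterion is the same over $\R$ and $\C$, so our results include spaces of real symmetric matrices.

\begin{definition}[Splitting]
A \emph{splitting} of $X$ is a decomposition $X=P-N$ with $P,N\ge0$ and $\col(P)\cap\col(N)=\{0\}$. The space $V$ \emph{splits} if every $X\in V$ has a splitting with $P,N\in V$.
\end{definition}

By Proposition \ref{prop:stott}, $B$ is a minimal upper bound for $\{A_1,A_2\}$ exactly when $A_2-A_1=(B-A_1)-(B-A_2)$ is a splitting. So our question asks which spaces split. In any splitting,
\[
\col(X)=\col(P)\oplus\col(N),\qquad \rank P=n_+(X),\qquad \rank N=n_-(X).
\]
Moreover, $X\le0$ on $\nul(P)$ and $X\ge0$ on $\nul(N)$.

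\begin{example}\label{ex:path}
The zero in \cite[Example 3.11]{hjpw} cannot always be kept. Let $A_1=0$ and
\[
A_2=\begin{bmatrix}0&1&1\\1&0&0\\1&0&0\end{bmatrix}.
\]
Every minimal upper bound has the form $\vv\vv^*$ with $\vv=[a\;b\;b]^\top\in\col(A_2)$. Its $(2,3)$ entry is zero only if $b=0$, and then it does not dominate $A_2$.
\end{example}

For a subspace $R\subseteq\C^n$, put $V_R=\{X\in V\mid\col(X)\subseteq R\}$. We call $R$ a \emph{flat} if $R=\col(Z)$ for some $Z\in V^+$, and a \emph{proper} flat if also $R\ne\C^n$. Sums of flats are flats. If $V$ splits, then so do its congruent images and the spaces $V_R$, and $\col(X)$ is a flat for every $X\in V$.

For $Y\ge0$, the \emph{short} $\mathcal S_R(Y)$ is the largest matrix between $0$ and $Y$ with column space in $R$ \cite{at}. Its column space is $R\cap\col(Y)$. It commutes with congruences, and satisfies $\mathcal S_R(I)=\Pi_R$ and $\mathcal S_R(Y+\varepsilon I)\to\mathcal S_R(Y)$ as $\varepsilon\downarrow0$.

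\begin{definition}[Jordan algebra and Jordan space]
The space $V$ is a \emph{Jordan algebra} if $X^2\in V$ for all $X\in V$. It is a \emph{Jordan space} if it is congruent to a Jordan algebra. An \emph{atom} of $V$ is a nonzero $E\in V^+$ with $V_{\col(E)}=\R E$.
\end{definition}

\begin{lemma}[{\cite[Chapters III and IV]{fk}}]\label{lem:jordan}
Let $J$ be a Jordan space, and let $R$ be its largest flat.
\begin{enumerate}
\item $J$ is a Jordan algebra if and only if $\Pi_R\in J$. In that case $XYX\in J$ for $X,Y\in J$, and each member of $J$ is a linear combination of mutually orthogonal projections that are atoms.
\item There are independent flats $H_i$ such that $J=\bigoplus_iJ_{H_i}$, each atom lies in one summand, and the atoms of a summand have equal rank and form a connected set. These are the \emph{simple summands}, and $J$ is \emph{simple} if there is only one.
\item If $J$ is simple, there is an integer $d$ with the following property. Let $H$ be the direct sum of the column spaces of $k$ atoms, one of which is $E$. Then $\dim J_H=k+\binom k2d$, and the members of $J_H$ that vanish on $\nul(E)$ form a space of dimension $1+(k-1)d$.
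\end{enumerate}
\end{lemma}

For sufficiency in (1), write $J=MJ_0M^*$ and $\Pi_R=MZM^*$, where $J_0$ is a Jordan algebra. Then $Z^{1/2}J_0Z^{1/2}=J_0$, so $J$ is the image of $J_0$ under the partial isometry $MZ^{1/2}$.

We will meet one family of Jordan algebras repeatedly. Let $Q$ be a projection of rank $2r$. Let $U$ be a real space of Hermitian operators on $\col(Q)$ that contains $Q$, and suppose that $n_+(A)\in\{0,r,2r\}$ for each invertible $A\in U$. Every nonscalar member of $U$ then has two eigenvalues, each of multiplicity $r$. Hence $A^2=\frac{\tr(A^2)}{2r}Q$ for traceless $A\in U$, and $U$ is a Jordan algebra. We call $U$ a \emph{spin factor}. Its projections of rank $r$ form a round sphere of dimension $\dim U-2$, and its positive semidefinite members of rank $r$ are their positive multiples.

Next we refine the inertia. Suppose that $I\in V$, and factor the determinant on $V$ as
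\[
\det X=\prod_\alpha h_\alpha(X)^{r_\alpha},
\]
where the $h_\alpha$ are distinct irreducible real forms with $h_\alpha(I)=1$. The roots of $t\mapsto h_\alpha(tI-X)$ are the \emph{$\alpha$-eigenvalues} of $X$. Their sum is linear in $X$. Let $n^\alpha_\pm(X)$ count the positive and the negative ones, so that $n_\pm=\sum_\alpha r_\alpha n_\pm^\alpha$. To \emph{renormalize} at a positive definite $Y\in V$ is to apply the congruence $X\mapsto Y^{-1/2}XY^{-1/2}$. The next lemma is a case of G\aa rding's theory of hyperbolic polynomials \cite{garding}.

\begin{lemma}\label{lem:inertia}
Suppose that $I\in V$.
\begin{enumerate}
\item The numbers $n_\pm^\alpha$ are unchanged by renormalizing, and are constant on connected subsets of $V$ on which the rank is constant.
\item The ordered $\alpha$-eigenvalues are monotone in the Loewner order.
\item If $X=P-N$ is a splitting in $V$, then $n_+^\alpha(P)=n_+^\alpha(X)$ and $n_+^\alpha(N)=n_-^\alpha(X)$.
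\end{enumerate}
\end{lemma}

\begin{proof}
(1) For positive definite $Y\in V$, the roots of $h_\alpha(tY-X)$ are real and depend continuously on $(X,Y)$. The numbers of positive and of negative roots are lower semicontinuous, and their total, weighted by the $r_\alpha$, is $\rank X$. So each is locally constant where the rank is constant.

(2) Renormalizing at $Y>0$ shows that $n^\alpha_+(X-\lambda I)\le n_+^\alpha(X+Y-\lambda I)$ for all real $\lambda$. The case $Y\ge0$ follows by continuity of the eigenvalues.

(3) By (2), $n_+^\alpha(X)\le n_+^\alpha(P)$ for each $\alpha$, and the weighted sums are equal. The same applies to $-X$.
\end{proof}

Our last tool comes from real algebraic geometry. A \emph{variety} is a difference of two real algebraic sets. An \emph{isomorphism} is a bijection that is regular in both directions.

\begin{theorem}[{McCrory and Parusi\'nski \cite[Corollary 2.2 and Theorem 2.4]{mp}}]\label{thm:mp}
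There is an isomorphism invariant $\beta(\mathcal X)\in\mathbb Z[u]$ of varieties that is multiplicative on products and satisfies $\beta(\mathcal X)=\beta(\mathcal Y)+\beta(\mathcal X\setminus\mathcal Y)$ for closed subvarieties $\mathcal Y$. Its degree is $\dim\mathcal X$. If $\mathcal X$ is compact and nonsingular, then $\beta(\mathcal X)=\sum_i\dim H_i(\mathcal X;\mathbb Z/2)\,u^i$.
\end{theorem}

Thus an $s$-sphere has $\beta=1+u^s$, and $\beta(\R^j)=u^j$. Consider a linear system whose coefficients and right-hand side are polynomials in a parameter $A$, which ranges over an algebraic set $\Sigma$. Suppose that it is solvable for every $A$, and let $\Sigma_j$ be the set where the solution space has dimension $j$. Then the set $\mathcal X$ of pairs $(A,\text{solution})$ satisfies
\begin{equation}\label{eq:count}
\beta(\mathcal X)=\sum_j\beta(\Sigma_j)\,u^j.
\end{equation}
Indeed, partition $\Sigma_j$ according to the first nonzero minor of maximal size. Over each part, Cramer's rule makes $\mathcal X$ a product with $\R^j$.

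\section{Main Results}\label{sec:main}

We first adapt the algorithm of \cite{hjpw} so that it stays inside a Jordan algebra. We then prove that a unital space that splits must be a Jordan algebra, and finally turn to zero patterns.

\subsection{A structured algorithm}

A Jordan algebra need not contain any matrix of rank one. We therefore replace the rank one step of \cite[Algorithm 3.4]{hjpw} by a step along a projection.

\begin{algorithm}\label{alg}
Given Hermitian matrices $A_1,\dots,A_k$ and an upper bound $B$, repeat the following.
\begin{enumerate}
\item Put $\Delta_i=B-A_i$ and $R=\bigcap_i\col(\Delta_i)$. If $R=\{0\}$, return $B$.
\item Put $\lambda=\min_i\|\Pi_R\Delta_i^\dagger\Pi_R\|^{-1}$, where $\dagger$ denotes the pseudoinverse and $\|\cdot\|$ the operator norm.
\item Replace $B$ by $B-\lambda\Pi_R$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:alg}
After at most $n$ subtractions, Algorithm \ref{alg} returns a minimal upper bound below the initial one. If the input lies in a Jordan algebra $V$ containing $I$, then so does every iterate.
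\end{proposition}

\begin{proof}
The number $\lambda$ is the largest one with $\lambda\Pi_R\le\Delta_i$ for all $i$. So the new matrix is an upper bound, and the new intersection is contained in $R$. It is not all of $R$, since otherwise $\lambda$ could be increased. Proposition \ref{prop:stott} gives the first claim. For the second, $V$ contains the spectral projections of its members, and $R$ is the null space of $\sum_i\Pi_{\nul(\Delta_i)}$.
\end{proof}

\subsection{Points, lines and blocks}\label{sec:points}

The converse is proved by induction on $n$. From here until Theorem \ref{thm:main}, we assume the following.
\begin{equation}\tag{H}\label{H}
\text{$I\in V$, the space $V$ splits, and $V_H$ is a Jordan space for every proper flat $H$.}
\end{equation}
These assumptions survive renormalizing. All splittings are now taken in $V$.

A \emph{point of type $\alpha$} is a matrix $E\in V^+$ with $n_+^\alpha(E)=1$ and $n_+^\gamma(E)=0$ for $\gamma\ne\alpha$. It is a positive multiple of a projection of rank $r_\alpha$, and it remains a point after renormalizing. Let $\cE_\alpha$ be the set of points of type $\alpha$ that are projections, and let $\cE=\bigcup_\alpha\cE_\alpha$. Each $\cE_\alpha$ is a compact algebraic set, defined by $E^2=E$ and by the values of the sums of the $\gamma$-eigenvalues. For $E\in\cE$, put
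\[
T_E=\{D\in V\mid ED+DE=D\}.
\]
Note that a sum of points of type $\alpha$ has no nonzero $\gamma$-eigenvalue for $\gamma\ne\alpha$, since these eigenvalues are nonnegative with sum zero.

\begin{lemma}\label{lem:points}
Let $E\in\cE_\alpha$ and $r=r_\alpha$.
\begin{enumerate}
\item $EVE=\R E$. In particular, $E$ is an atom, and $\R E\oplus T_E$ is the set of members of $V$ that vanish on $\nul(E)$. Every flat either contains $\col(E)$ or meets it trivially.
\item If $F\in\cE$ has another type, then $EF=0$.
\item Let $F\in\cE_\alpha$ with $F\ne E$. Call $L=\col(E)\oplus\col(F)$ a \emph{line}, and put $d(L)=\dim V_L-2$. Then $V_L$ is congruent to a spin factor, and $\cE\cap V_L$ is an ellipsoid of dimension $d(L)$ in $\cE_\alpha$, with tangent space $T_E\cap V_L$ at $E$.
\item If $0\ne D\in T_E$, then $\col(D)$ is a line containing $\col(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For positive definite $Y\in V$, the matrix $Y^{-1/2}EY^{-1/2}$ is a multiple of a projection. Hence $EY^{-1}E\in\R E$. Differentiating at $Y=I$ gives $EVE=\R E$. For $Z\in V^+$, the number $\langle(Z+\varepsilon I)^{-1}\vv,\vv\rangle$ is the same for all unit vectors $\vv\in\col(E)$. It stays bounded as $\varepsilon\downarrow0$ exactly when $\vv\in\col(Z)$.

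(2) The $\alpha$-eigenvalues of $E+F$ dominate those of $E$ and have the same sum, so they coincide with them. The same holds for the type of $F$, and all other eigenvalues are zero. Thus $E+F$ is a projection.

(3) Each $X\in V_L$ is dominated by a multiple of $E+F$. So $n_+^\gamma(X)=0$ for $\gamma\ne\alpha$, and $r$ divides $n_+(X)$. A congruence taking $E+F$ to $\Pi_L$ therefore turns $V_L$ into a spin factor. The points in $V_L$ are its positive semidefinite members of rank $r$, and those of trace $r$ form an ellipsoid of dimension $d(L)$. Its tangent space at $E$ lies in $T_E\cap V_L$. Equality holds because $T_E$ meets $\R E+\R F$ trivially.

(4) For each $\varepsilon>0$ there is $c$ with $\pm D\le cE+\varepsilon I$. By monotonicity, $n_\pm^\alpha(D)\le1$ and $n_\pm^\gamma(D)=0$ for $\gamma\ne\alpha$. Since $\tr D=0$, both terms in a splitting of $D$ are nonzero, so they are points of type $\alpha$. Thus $\col(D)$ is a line. It lies in $\col(E)+\col(DE)$, which has dimension at most $2r$, so the two spaces are equal.
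\end{proof}

A \emph{block} is a connected component of $\cE$. Renormalizing carries blocks to blocks, after each point is rescaled. By Lemmas \ref{lem:jordan}(2) and \ref{lem:inertia}(1), the following holds for every proper flat $H$:
\begin{equation}\label{eq:summand}
\parbox{0.82\textwidth}{if a simple summand of $V_H$ contains a point, then all its atoms are multiples of members of a single block.}
\end{equation}

\begin{lemma}\label{lem:blocks}
\leavevmode
\begin{enumerate}
\item Each block $\cB$ is a compact nonsingular real algebraic set, of dimension $\dim T_E$ for any $E\in\cB$. Two distinct members of $\cB$ span a line $L$ with $d(L)\ge1$.
\item If $E$ and $F$ lie in different blocks, then $EY^{-1}F=0$ for every positive definite $Y\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $E\in\cB\subseteq\cE_\alpha$. Let $\mathcal C$ be the set of $F\in\cE_\alpha$ for which some nonzero $X\in V$ vanishes on both $\nul(E)$ and $\nul(F)$. This is a rank condition on a linear system that is polynomial in $F$, so $\mathcal C$ is algebraic. It contains $E$.

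Let $F\ne E$, and let $L$ be the line they span. We claim that $F\in\mathcal C$ if and only if $d(L)\ge1$. A matrix $X$ as above has the form $aE+D$ with $0\ne D\in T_E$. So $\col(X)=\col(D)$ is a line containing $\col(E)$, and by symmetry it contains $\col(F)$. Hence $D\in V_L$ and $d(L)\ge1$. Conversely, the two vanishing conditions define hyperplanes of $V_L$, and these meet nontrivially if $\dim V_L\ge3$. By Lemma \ref{lem:points}(3) and (4), it follows that $\mathcal C$ is connected, and that each vector of $T_E$ is the velocity at $E$ of a smooth curve in $\mathcal C$.

The differential of $F\mapsto F^2-F$ at $E$ has kernel $T_E$. Choose $\dim V-\dim T_E$ real components of this map with independent differentials. Near $E$ they define an analytic manifold $\mathcal M\supseteq\cE$ with tangent space $T_E$. An analytic germ on $\mathcal M$ at $E$ that vanishes on $\mathcal C$ is zero. Otherwise, its first nonzero homogeneous term would vanish on all the velocities just found, and so on $T_E$. Applying this to the equations of $\mathcal C$ gives $\mathcal C=\cE=\mathcal M$ near $E$.

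Since $E$ was arbitrary, $\cB$ is a connected analytic manifold. The equations of $\mathcal C$ vanish on an open part of $\cB$, hence on all of it. So $\cB=\mathcal C$ is algebraic. Near each of its points it is cut out by polynomials in its ideal with independent differentials, so it is nonsingular \cite[Section 3.3]{bcr}.

(2) After renormalizing, it suffices to show that distinct $E,F\in\cE$ with $EF\ne0$ lie in one block. They have the same type $\alpha$, and $EFE=cE$ with $0<c<1$. Put $r=r_\alpha$. On their line, the matrix $(1-t)E+tF$ with $0\le t\le1$ has the two distinct eigenvalues
\[
\tfrac12\Big(1\pm\sqrt{1-4t(1-t)(1-c)}\Big),
\]
each of multiplicity $r$. Let $\mu_t\ge0$ be the smaller one, and put
\[
X_t=(1-t)E+tF-\mu_tI,\qquad
\mathcal P_t=\{P\in\cE_\alpha\mid X_t\le0\text{ on }\nul(P)\}.
\]
The matrix $X_t$ is singular, and the first term of a splitting of $X_t$ is a point of type $\alpha$. So $\mathcal P_t$ is nonempty. Also, $\mathcal P_0=\{E\}$ and $\mathcal P_1=\{F\}$.

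We show that each $\mathcal P_t$ lies in one block. If $P\in\mathcal P_t$, then $\nul(P)$ has dimension $n-r$, the largest possible for a subspace on which $X_t\le0$. It therefore contains $\nul(X_t)$. So $P$ is an atom of the Jordan space $V_H$, where $H=\col(X_t)$. Decompose $X_t$ along the simple summands of $V_H$. Their flats are independent and $X_t\le0$ on $\nul(P)$, so every component outside the summand of $P$ is negative semidefinite. Since $X_t\not\le0$, this determines the summand of $P$, and \eqref{eq:summand} applies.

The sets $\{t\mid\mathcal P_t\cap\cB\ne\emptyset\}$, for the finitely many blocks $\cB$, are thus disjoint. They are closed by compactness and cover $[0,1]$, so only one of them is nonempty.
\end{proof}

Atoms in different simple summands span a flat $L$ with $\dim V_L=2$. Lemma \ref{lem:blocks}(1) therefore gives the following:
\begin{equation}\label{eq:simple}
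\parbox{0.82\textwidth}{if a proper flat $H\ne\{0\}$ is spanned by column spaces of members of one block, then $V_H$ is simple.}
\end{equation}
Let $R_\cB$ be the sum of the column spaces of the members of a block $\cB$. These flats are mutually orthogonal by Lemma \ref{lem:blocks}(2). By Lemma \ref{lem:points}(1), $R_\cB$ is the direct sum of the column spaces of some $m$ members of $\cB$. We study it through $2\times2$ block compressions.

\begin{lemma}\label{lem:compress}
Let $\cB\subseteq\cE_\alpha$ be a block with $m\ge2$, and put $R=R_\cB$ and $r=r_\alpha$. Let $G$ be the direct sum of the column spaces of $m-2$ members of $\cB$, and let $Q=\Pi_R-\Pi_G$. Then $QV_RQ$ contains $Q$ and is a spin factor. Among its projections of rank $r$, those proportional to $QFQ\ne0$ for some $F\in\cB$ are dense.
\end{lemma}

\begin{proof}
Put $U_0=QV_RQ$ and $U=U_0+\R Q$, and let $U_-=\{A_0-cQ\mid A_0\in U_0,\ c\ge0\}$. Choose $Z\in V^+$ with $\col(Z)=G$. Let $A=Q(X_0-cI)Q\in U_-$ be invertible on $\col(Q)$, where $X_0\in V_R$ and $c\ge0$. For large $t$, consider
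\[
X=X_0-cI-tZ.
\]
It equals $-cI$ on $R^\perp$. It is negative definite on $G$, and the corresponding Schur complement in $R$ tends to $A$. Hence $n_+(X)=n_+(A)$. Moreover $X\le X_0$, and $X_0$ is dominated by a sum of points of type $\alpha$. So $n_+^\gamma(X)=0$ for $\gamma\ne\alpha$, and $r$ divides $n_+(A)$. Since $U=U_-\cup(-U_-)$, the space $U$ is a spin factor.

Now let $A\in U_-$ be a projection of rank $r$. Apply this construction to $A-\varepsilon Q$ with $0<\varepsilon<1$, and split $X=P-N$. Then $P$ is a point of type $\alpha$, and $QPQ\ge A-\varepsilon Q$. So $QPQ$ has rank $r$. The other blocks are orthogonal to $R$, so $P$ is a multiple of a member of $\cB$. Hence $QPQ$ is a multiple of a projection $A_\varepsilon\in U_0$. For unit vectors $\vv\in\col(Q-A_\varepsilon)$ we have $\langle A\vv,\vv\rangle\le\varepsilon$. Thus $A_\varepsilon\to A$ as $\varepsilon\downarrow0$, and $A\in U_0$.

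It remains to show that $Q\in U_0$, for then $U_-=U$. If not, $U_0$ is a hyperplane of $U$ that contains a positive definite element. The open half-space $U_-\setminus U_0$ then contains a positive definite element. By spectral decomposition it contains a projection of rank $r$, contrary to the previous paragraph.
\end{proof}

\begin{lemma}\label{lem:proper}
If $R_\cB\ne\C^n$, then $\Pi_{R_\cB}\in V$.
\end{lemma}

\begin{proof}
Put $R=R_\cB$. The case $m=1$ is clear, so let $m\ge2$. Choose a congruence that takes $V_R$ to a Jordan algebra $J$, and let $S$ be the image of $\Pi_R$. Write the unit of $J$ as a sum of orthogonal atomic projections $C_1,\dots,C_m$. By \eqref{eq:summand} and \eqref{eq:simple}, they are images of multiples of members of $\cB$.

Fix $i\ne j$, and apply Lemma \ref{lem:compress} to the other $m-2$ of these members. It says that $\Pi_R$ agrees on $G^\perp$ with a member of $V_R$. After the congruence, this means that $(C_i+C_j)S(C_i+C_j)$ equals $(C_i+C_j)X(C_i+C_j)$ for some $X\in J$. So all these compressions of $S$ lie in $J$, and hence so do the $C_iSC_i$. The matrix $S$ is a linear combination of them.
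\end{proof}

\subsection{A block that spans}

The induction hypothesis does not apply to $V_{R_\cB}$ when $R_\cB=\C^n$. This is where topology enters.

\begin{proposition}\label{prop:span}
If $R_\cB=\C^n$ for some block $\cB$, then $V$ is a Jordan algebra.
\end{proposition}

\begin{proof}
A sum of points of one type is positive definite, so the determinant has only one irreducible factor. Let $r$ be its multiplicity. All ranks in $V$ are multiples of $r$, every member of $V^+$ of rank $r$ is a point, and $\cE=\cB$. We have $n=mr$. If $m=1$ then $V=\R I$, and if $m=2$ then Lemma \ref{lem:compress} applies with $Q=I$. Assume that $m\ge3$.

Choose $m$ points with independent column spaces, and renormalize at their sum. They become orthogonal projections $E_1,\dots,E_m$ with sum $I$. By Lemma \ref{lem:jordan}(1), it suffices to treat the renormalized space. For $i\ne j$, put
\[
Q_{ij}=E_i+E_j,\qquad L_{ij}=\col(Q_{ij}),\qquad d_{ij}=d(L_{ij}),\qquad s_{ij}=\dim(Q_{ij}VQ_{ij})-2.
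\]
Since $V_{L_{ij}}\subseteq Q_{ij}VQ_{ij}$, we have $1\le d_{ij}\le s_{ij}$. The first three steps prove that $d_{ij}=s_{ij}$. By symmetry we consider $(i,j)=(1,2)$, and we write $Q=Q_{12}$, $s=s_{12}$, $G=\nul(Q)$ and $E=E_m$.

\medskip\noindent\emph{Step 1: a counting identity.}
Let $\Sigma$ be the $s$-sphere of projections of rank $r$ in the spin factor $QVQ$. Let $T'$ be a complement of $T_E\cap V_G$ in $T_E$, and let $e=\dim T'$. For $A\in\Sigma$, put
\[
H_A=G\oplus\col(A),\qquad T'_A=T'\cap V_{H_A}=\{D\in T'\mid(Q-A)D=0\}.
\]
If $0\ne D\in T'$, then $\col(D)=\col(E)\oplus\col(F)$ for some $F\in\cB$ with $\col(F)\cap G=\{0\}$. So $QFQ$ is a positive multiple of some $A\in\Sigma$, and $G+\col(D)=H_A$. Thus $D$ lies in exactly one $T'_A$. This $A$ is the projection onto the column space of $QD$, which has constant rank $r$. So $A$ is a regular function of $D$.

Conversely, suppose that $A$ is proportional to $QFQ\ne0$ with $F\in\cB$. The line spanned by $E$ and $F$ has $d\ge1$, so it is the column space of some $D\in T_E$. The component of $D$ in $T'$ is a nonzero member of $T'_A$. The set of $A$ with $T'_A\ne\{0\}$ is closed, so by Lemma \ref{lem:compress} it is all of $\Sigma$. By the previous paragraph, every $H_A$ therefore has the form $G\oplus\col(F)$ with $F\in\cB$.

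The variety $\{(A,D)\mid D\in T'_A\}$ consists of its zero section and a part isomorphic to $T'\setminus\{0\}$. With $\Sigma_j=\{A\mid\dim T'_A=j\}$, formula \eqref{eq:count} gives
\begin{equation}\label{eq:key}
\sum_j\beta(\Sigma_j)\,u^j=(1+u^s)+(u^e-1)=u^s+u^e.
\end{equation}

\medskip\noindent\emph{Step 2: the case $m\ge4$.}
By \eqref{eq:simple}, each $V_{H_A}$ is simple. Since $H_A\supseteq L_{m-1,m}$, its constant in Lemma \ref{lem:jordan}(3) is $d=d_{m-1,m}$. Therefore
\[
\dim T'_A=\dim(T_E\cap V_{H_A})-\dim(T_E\cap V_G)=(m-2)d-(m-3)d=d.
\]
Now \eqref{eq:key} reads $u^d+u^{s+d}=u^s+u^e$, and $d\ge1$ forces $s=d$. So $d_{12}\le s_{12}=d_{m-1,m}$. Exchanging the two pairs of indices gives $d_{m-1,m}\le d_{12}$. Hence $d_{12}=s_{12}$.

\medskip\noindent\emph{Step 3: the case $m=3$.}
Here $G=\col(E)$, $T'=T_E$ and $e=\dim\cB$. The flats $H_A$ are the lines through $\col(E)$, and $\dim T'_A=d(H_A)$ might a priori vary with $A$. Let
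\[
\mathcal X=\{(A,X)\in\Sigma\times V\mid EXE=0,\ QXQ=A,\ (Q-A)X=0\}.
\]
The map that sends $F$ to $X=r(F-EFE)/\tr(QF)$ and $A=QXQ$ is an isomorphism from $\cB\setminus\{E\}$ to $\mathcal X$. To see this, write a given $X$ as $\left[\begin{smallmatrix}0&C\\C^*&I\end{smallmatrix}\right]$ on $\col(E)\oplus\col(A)$. The rank of $X+tE$ is $r+\rank(tI-CC^*)$, and it is a multiple of $r$ for all $t$. So $CC^*$ is scalar, and $X+EX^2E$ is the unique point in $X+\R E$. Scaling it to have trace $r$ gives a regular inverse.

By Step 1, the linear system defining $\mathcal X$ is solvable for every $A$. Its homogeneous part defines $T'_A$. Hence \eqref{eq:count} and \eqref{eq:key} give
\[
\beta(\cB)=1+u^s+u^e.
\]
By Lemma \ref{lem:blocks}(1) and Theorem \ref{thm:mp}, this is the mod $2$ Poincar\'e polynomial of a closed connected manifold of dimension $e$. Since $s\ge1$, Poincar\'e duality forces $e=2s$.

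It follows that $\dim V=1+e+(s+2)=3s+3$. So $s$ does not depend on the three points chosen. Any line can serve as $L_{12}$, so $d(L)\le s$ for every line $L$. The sum in \eqref{eq:key} thus runs over $j\le s$ and has degree $2s$, which forces $\dim\Sigma_s=s$. But $\Sigma_s=\{A\mid\dim T'_A\ge s\}$ is an algebraic subset of the connected sphere $\Sigma$, so it equals $\Sigma$. Every line through $\col(E)$ therefore has $d=s$. As $E$ was arbitrary, $d_{12}=s_{12}$.

\medskip\noindent\emph{Step 4: multiplication.}
We now know that $Q_{ij}VQ_{ij}\subseteq V$ for all $i\ne j$. So $V$ is spanned by the $E_i$ and by the matrices $E_iXE_j+E_jXE_i$ with $X\in V$, which lie in $T_{E_i}\cap T_{E_j}$. We must show that $XY+YX\in V$ for any two of these generators. This is clear if one of them is some $E_i$, or if their index pairs are disjoint. Otherwise both lie in $T_E$ for some $E=E_j$. By polarization, it suffices to show that $D^2\in V$ for $0\ne D\in T_E$.

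Write $L=\col(D)=\col(E)\oplus\col(F)$ with $F\in\cB$. The matrix $(I-E)F(I-E)$ is a combination of generators. It thus lies in $V^+$ and has rank $r$, so it is a multiple of the projection $\Pi_L-E$. Hence $\Pi_L\in V$. By Lemmas \ref{lem:points}(3) and \ref{lem:jordan}(1), $V_L$ is a Jordan algebra, and $D^2\in V$.
\end{proof}

\subsection{Assembling the blocks}

In the next three statements we assume, besides \eqref{H}, that $R_\cB\ne\C^n$ for every block. Let $W=\bigoplus_\cB R_\cB$ be the span of the column spaces of all points. We do not yet know that any point exists, so $W=\{0\}$ is allowed.

\begin{lemma}\label{lem:W}
The space $V_W$ is a Jordan algebra containing $\Pi_W$. If a flat $H$ meets $W$ nontrivially, then $V_H$ contains a point.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:proper}, $V$ contains each $\Pi_{R_\cB}$ and their sum $\Pi_W$. Renormalizing shows that $\mathcal S_{R_\cB}(Y)$ and $\mathcal S_W(Y)$ lie in $V$ for positive definite $Y\in V$. Taking limits extends this to $Y\in V^+$.

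Differentiating Lemma \ref{lem:blocks}(2) gives $EVF=0$ for $E$ and $F$ in different blocks. So each positive semidefinite member of $V_W$ is block diagonal, and its diagonal blocks are its shorts. Hence $V_W=\bigoplus_\cB V_{R_\cB}$. Each summand is a Jordan algebra by Lemma \ref{lem:jordan}(1), and its atoms are points by \eqref{eq:summand} and \eqref{eq:simple}.

Finally, let $H=\col(Y)$ with $Y\in V^+$. Then $\mathcal S_W(Y)$ has column space $H\cap W$. If it is nonzero, its spectral decomposition in $V_W$ writes it as a sum of points.
\end{proof}

Write $Y_{11},Y_{12},Y_{22}$ for the blocks of $Y$ with respect to $W\oplus W^\perp$. We call $Y\in V$ \emph{coupled} if $Y_{12}$ is nonzero on $\nul(Y_{22})$. Adding a member of $V_W$ does not affect this property.

\begin{lemma}\label{lem:coupled}
If $Y$ is coupled, then $Y$ is invertible and $\dim\nul(Y_{22})=\dim W$.
\end{lemma}

\begin{proof}
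Put $K=\nul(Y_{22})\subseteq W^\perp$, so that $YK\subseteq W$. Suppose that $Y$ is singular, and let $H=\col(Y)$. By \eqref{eq:summand}, the simple summands of $V_H$ that contain a point lie in $V_W$. The flats of the other summands add up to a flat $H'$, and $H'\cap W=\{0\}$ by Lemma \ref{lem:W}. Write $Y=Y_0+Y'$ with $Y_0\in V_W$ and $Y'\in V_{H'}$. Then $YK=Y'K\subseteq H'\cap W=\{0\}$, so $Y$ is not coupled.

Thus if $Y$ is coupled, $Y+t\Pi_W$ is invertible for all real $t$. In particular, $Y$ is injective on $K$. Let $W_1=W\ominus YK$ and $K'=W^\perp\ominus K$. In the decomposition $YK\oplus K\oplus W_1\oplus K'$, the block row and the block column of $K$ each have a single nonzero block, which is invertible. Expanding along them shows that $\det(Y+t\Pi_W)$ is a nonzero constant times the determinant of the compression to $W_1\oplus K'$. The block of $K'$ is invertible. So this is a constant multiple of $\det(tI+S)$ for a Hermitian matrix $S$ on $W_1$. It has no real root, so $W_1=\{0\}$.
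\end{proof}

\begin{proposition}\label{prop:W}
$W=\C^n$.
\end{proposition}

\begin{proof}
Suppose not, and let $g=\dim W$.

\medskip\noindent\emph{Step 1: coupled matrices exist.}
Call $X\in V$ \emph{regular} if $\prod_\alpha h_\alpha(tI-X)$ has simple roots. This product is monic in $t$ and squarefree as a polynomial in $(t,X)$. Its discriminant is therefore a nonzero polynomial on $V$, and regular matrices are dense.

Let $X$ be regular, let $\mu$ be the least eigenvalue of $X_{22}$, and put $Y=X-\mu I$. We claim that $Y$ is coupled. If not, $Y+t\Pi_W$ is positive semidefinite and singular for all large $t$. It is regular for all but finitely many $t$. Fix such a $t$, and split $Y+t\Pi_W-\varepsilon I=P-N$ for a small $\varepsilon>0$. Exactly one root of the product is negative for this matrix, so $N$ is a point and $N\in V_W$. Then $Y_{22}-\varepsilon I=P_{22}\ge0$, which is false. Hence $Y$ is coupled. It follows that $g\ge1$, and Lemma \ref{lem:coupled} shows that
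\begin{equation}\label{eq:mult}
\text{for regular $X$, the least eigenvalue of $X_{22}$ has multiplicity $g$.}
\end{equation}

\medskip\noindent\emph{Step 2: every $X_{22}$ is scalar.}
Keep $Y$ as above, and split $Y-t\Pi_W=P-N$ for large $t$. This matrix is negative definite on $W$ and nonnegative on $W^\perp$, so $\rank N=g$. It is nonnegative on $\nul(N)$, so $t\|\Pi_W\vv\|^2\le\|Y\|$ for unit vectors $\vv\in\nul(N)$. Therefore $\col(N)$ is the graph of a map $M_t\colon W\to W^\perp$ with $M_t\to0$ as $t\to\infty$. In particular, $N_{22}=M_tN_{12}$.

We have $N_{12}\ne0$. Otherwise $N\in V_W$, and $P$ would be both coupled and singular. So the pairs $(N_{12},N_{22})/\|N_{12}\|$ have a limit point $(C,0)$ with $C\ne0$. Since a linear image of $V$ is closed, some $D\in V$ has $D_{12}=C$ and $D_{22}=0$. This $D$ is coupled, so $\dim W^\perp=g$ by Lemma \ref{lem:coupled}. By \eqref{eq:mult} and density, $X_{22}$ is scalar for every $X\in V$.

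\medskip\noindent\emph{Step 3: a matrix that does not split.}
Let $\mathcal N=\{X_{12}\mid X\in V\}$, a nonzero real space of $g\times g$ matrices. By subtracting a multiple of $I$, each $C\in\mathcal N$ is realized with $X_{22}=0$. Lemma \ref{lem:coupled} then shows that every nonzero $C\in\mathcal N$ is invertible.

If $V_W=\R\Pi_W$, then $\cE=\{\Pi_W\}$. But $D-\Pi_WD\Pi_W$ is then a nonzero member of $T_{\Pi_W}$, contrary to Lemma \ref{lem:points}(4). So there are $Z\in V_W$ and unit vectors $\vv,\ww\in W$ with $\langle Z\vv,\vv\rangle\ne\langle Z\ww,\ww\rangle$. Let
\[
\kappa=\max_{0\ne C\in\mathcal N}\frac{\|C^*\vv\|^2}{\|C^*\ww\|^2},
\qquad
\psi(S)=\kappa\langle S\ww,\ww\rangle-\langle S\vv,\vv\rangle,
\]
and let $C_0$ attain the maximum. The quadratic form $q(C)=\psi(CC^*)$ is nonnegative on $\mathcal N$ and vanishes at $C_0$. Hence $q(C+C_0)=q(C)$ for all $C\in\mathcal N$.

The functional $\psi$ cannot vanish at both $\Pi_W$ and $Z$. So there is $X\in V$ with
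\[
X_{12}=C_0,\qquad X_{22}=0,\qquad\psi(X_{11})\ne0.
\]
Split $X=P-N$. Since $n_\pm(X)=g$, both terms have rank $g$. Also $P_{22}=N_{22}=cI$, and $c>0$ because $C_0\ne0$. Their Schur complements therefore vanish, that is, $cP_{11}=P_{12}P_{12}^*$ and $cN_{11}=N_{12}N_{12}^*$. Thus
\[
c\,\psi(X_{11})=q(N_{12}+C_0)-q(N_{12})=0,
\]
a contradiction.
\end{proof}

We can now drop assumption \eqref{H} and state the characterization.

\begin{theorem}\label{thm:main}
Let $V$ be a real vector space of $n\times n$ Hermitian matrices that contains $I$. The following are equivalent.
\begin{enumerate}
\item Any two members of $V$ have a minimal upper bound that lies in $V$.
\item For every nonempty finite subset of $V$ and every upper bound $B\in V$ for it, some minimal upper bound lies in $V$ and below $B$.
\item $V$ is a Jordan algebra.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:alg} shows that (3) implies (2). Taking $B=cI$ with $c$ large shows that (2) implies (1).

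Assume (1), so that $V$ splits. We prove (3) by induction on $n$, the case $n=1$ being trivial. For a nonzero proper flat $H$, the space $V_H$ splits and contains a matrix that is positive definite on $H$. Restrict to $H$ and apply a congruence taking this matrix to the identity. The induction hypothesis shows that $V_H$ is a Jordan space, so \eqref{H} holds. If $R_\cB=\C^n$ for some block, Proposition \ref{prop:span} applies. Otherwise $V=V_W$ by Proposition \ref{prop:W}, and this is a Jordan algebra by Lemma \ref{lem:W}.
\end{proof}

\begin{remark}
Without the assumption $I\in V$, condition (1) holds if and only if $V$ is congruent to a Jordan algebra. Indeed, a space that splits is spanned by $V^+$. It therefore contains a matrix that is positive definite on the sum of all its column spaces, and we may restrict and renormalize. Conversely, a Jordan algebra contains the positive and negative spectral parts of its members.
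\end{remark}

\subsection{Examples and zero patterns}

\begin{example}
The Hermitian circulant matrices form a Jordan algebra, so Algorithm \ref{alg} preserves them. For $n\ge3$, the adjacency matrix of a path on $n$ vertices is tridiagonal and Toeplitz, and its square is neither. Hence there are pairs of real symmetric Toeplitz matrices with no real Toeplitz minimal upper bound. The same holds in the Hermitian case, and for tridiagonal matrices.
\end{example}

The next example shows how narrowly a space can fail to split. It is the situation excluded in the last step of Proposition \ref{prop:W}.

\begin{example}\label{ex:narrow}
Let $V$ consist of the $4\times4$ matrices
\[
X=\begin{bmatrix}Z&yI_2\\yI_2&xI_2\end{bmatrix},\qquad x,y\in\R,\quad Z\text{ real symmetric}.
\]
If $x\ne0$, then
\[
X=\begin{bmatrix}Z-\frac{y^2}{x}I_2&0\\0&0\end{bmatrix}
+\frac1x\begin{bmatrix}y^2I_2&xyI_2\\xyI_2&x^2I_2\end{bmatrix}.
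\]
The two terms have independent column spaces. The first splits spectrally and the second is semidefinite, so $X$ splits in $V$. The case $x=y=0$ is clear. Thus a dense open set of matrices splits in $V$, and so does every singular matrix. Yet if $x=0$ and $y\ne0$, the Schur complement computation above shows that a splitting in $V$ forces $Z$ to be scalar.
\end{example}

For a graph $\Gamma$ on $\{1,\dots,n\}$, let $V(\Gamma)$ be the space of matrices whose off-diagonal entries vanish outside the edges of $\Gamma$. The matrices may be taken either all real symmetric or all Hermitian. Recall that $\Gamma$ is \emph{chordal} if it has no induced cycle of length at least four. Agler, Helton, McCullough and Rodman \cite{ahmr} showed that chordality characterizes when $V(\Gamma)^+$ is generated by matrices of rank one. Parts (2) and (3) below are an indefinite counterpart of their theorem.

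\begin{theorem}\label{thm:chordal}
Let $\Gamma$ be a graph on $\{1,\dots,n\}$.
\begin{enumerate}
\item Every pair in $V(\Gamma)$ has a minimal upper bound in $V(\Gamma)$ if and only if $\Gamma$ is a disjoint union of complete graphs.
\item If $\Gamma$ is chordal, then for each $k\ge1$, every $k$-tuple in some dense open subset of $V(\Gamma)^k$ has a minimal upper bound in $V(\Gamma)$.
\item If $\Gamma$ is not chordal, then there is a nonempty open set of pairs in $V(\Gamma)^2$ with no minimal upper bound in $V(\Gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Disjoint unions of complete graphs give Jordan algebras. For any other graph, the square of the adjacency matrix is not in $V(\Gamma)$. Apply Theorem \ref{thm:main}.

(2) We use induction on $n$, with the Schur complement reduction of \cite[Section 4]{stott} and \cite[Theorem 4.9]{gk}. The case $n=1$ is clear. A chordal graph has a vertex whose neighbours form a clique (see \cite{rose}). Let it be vertex $1$, and write
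\[
A_j=\begin{bmatrix}a_j&\mathbf b_j^*\\\mathbf b_j&C_j\end{bmatrix}.
\]
The $a_j$ are distinct on a dense open set. Consider the part where, say, $a_1$ is largest. Put $A'_1=C_1$ and
\[
A'_j=C_j+\frac{(\mathbf b_1-\mathbf b_j)(\mathbf b_1-\mathbf b_j)^*}{a_1-a_j}\qquad(j\ge2).
\]
These matrices lie in $V(\Gamma-1)$. The matrix $B=\left[\begin{smallmatrix}a_1&\mathbf b_1^*\\\mathbf b_1&B'\end{smallmatrix}\right]$ dominates $A_j$ exactly when $B'\ge A'_j$. An upper bound below $B$ has corner entry $a_1$, and hence has the same first column as $A_1$. So $B$ is minimal whenever $B'$ is. The map $(A_j)\mapsto(A_j')$ is continuous and open, being a translation in the variables $C_j$. Preimages of dense open sets are therefore dense and open, and the induction goes through.

(3) Take an induced cycle of length $\ell\ge4$, with adjacency matrix $C$. For a small $\delta>0$, let $X$ equal $(2\cos(2\pi/\ell)+\delta)I-C$ on the cycle and the identity on the other vertices. Then $X$ is invertible and $n_-(X)=1$. On the cycle,
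\[
(X^{-1})_{ij}=\frac{2}{\ell\delta}\cos\frac{2\pi(i-j)}{\ell}+O(1)\qquad(\delta\downarrow0).
\]
A clique of $\Gamma$ meets the cycle in at most an edge. So every principal submatrix of $X^{-1}$ indexed by a clique is positive definite. All these properties persist in a neighbourhood of $X$.

A splitting in $V(\Gamma)$ of a matrix $X'$ in this neighbourhood would have the form $P-\vv\vv^*$, with $\vv$ supported on a clique and $P$ singular. But $\det P=(1+\vv^*X'^{-1}\vv)\det X'\ne0$. So no pair whose difference lies in the neighbourhood has a minimal upper bound in $V(\Gamma)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined which linear structures can always be passed from a pair of Hermitian matrices to one of their minimal upper bounds. Up to congruence, they are the Jordan algebras. For a space containing the identity, the freedom to choose among all minimal upper bounds thus gains nothing: if some choice always stays in the space, then so does $\frac12(A_1+A_2+|A_1-A_2|)$. In that case Algorithm \ref{alg} handles every finite set and every initial bound in the space.

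For generic data the freedom does help, and Theorem \ref{thm:chordal} says exactly when it helps for zero patterns. It remains open to classify all spaces in which a dense set of matrices splits. By Example \ref{ex:narrow}, even the additional assumption that all singular matrices split does not force a Jordan algebra. Splittings can also be defined through ranks for any hyperbolic polynomial, and one may ask whether they characterize the symmetric cones among pointed hyperbolicity cones. Finally, our proof uses finite dimension throughout, and we do not know whether Theorem \ref{thm:main} has an analogue for norm-closed spaces of self-adjoint operators.

\end{document}
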